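\documentclass[11pt,oneside]{amsart}
\usepackage{geometry,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\CI}{\mathrm{CI}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[When is a symmetric oligopoly a monopoly?]{When is a symmetric dynamic oligopoly a monopoly?\\ The finite horizon case with several resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric oligopoly extracting one nonrenewable resource behaves as a fictitious monopoly. We ask whether this survives with $n$ resources. We consider smooth symmetric Markov equilibria of finite horizon games with analytic payoffs, whose equilibrium Hamiltonian $H$ has nonsingular Hessian. The monopolist has $n$ stocks, and her payoff and dynamics depend only on extraction. The equilibrium can be rationalized locally, near the final date, for every bequest function with negative definite Hessian if and only if either the Hessian of $H$ is definite, or the discount rate is zero and, in addition, $n=2$ or the graph of $H$ lies in a quadric. In all other cases rationalization fails for a generic bequest. With discounting, $n\ge2$ and a generic bequest, there is locally at most one monopoly up to normalization, and it has the discount rate of the firms. We exhibit two Cournot markets that are monopolies separately, but not jointly.
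\end{abstract}
\maketitle

\section{Introduction}

Slade \cite{Slade} asked when the firms of an oligopoly act as if they were maximizing one fictitious objective, a question closely tied to the theory of potential games \cite{MS}. Continuous time versions have been studied by means of Hamiltonian potentials \cite{DLLP}, for open loop strategies \cite{FH}, through potentials defined on closed loop policies \cite{GZ}, and in linear--quadratic games \cite{VHH}.

Our starting point is the work of Rinc\'on--Zapatero \cite{RZ} on the Markov Perfect Nash Equilibrium (MPNE) of an oligopoly that extracts one nonrenewable resource. He allows the monopolist to have fictitious dynamics as well as a fictitious payoff. By matching first order conditions, he obtains a monopoly for the symmetric oligopoly, with a discount rate that can be chosen freely. The examples in \cite{RZ} where no monopoly exists all have asymmetric players.

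One could conclude that heterogeneity of the firms is the only obstacle, since in a symmetric equilibrium there is just one value function to account for. We show that this conclusion depends on there being a single resource. With several resources, identical firms may fail to behave as a monopoly, even without consumption externalities.

The answer is governed by the Hamiltonian $H(p)$ of a firm in symmetric equilibrium, as a function of the shadow prices $p\in\R^n$. We assume that its Hessian is nonsingular. If the Hessian is definite, convex duality produces a monopoly. If it is indefinite, that construction fails. This alone proves little, because the monopolist may use shadow prices, dynamics and a discount rate different from those of the firms. Our main result, Theorem \ref{th:main}, determines when this freedom is enough. The table shows when the MPNE is locally a monopoly solution for every admissible bequest function; $r$ is the discount rate of the firms.
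\[
\begin{array}{c|c|c}
 & r=0 & r>0\\ \hline
n=1 & \text{always} & \text{always}\\
n=2 & \text{always} & \text{iff $H_{pp}$ is definite}\\
n\ge3 & \text{iff $H_{pp}$ is definite or $H$ is a quadric} & \text{iff $H_{pp}$ is definite}
\end{array}
\]
Where the condition fails, a generic bequest function gives an equilibrium that no monopolist of the class reproduces, even locally.

The same argument identifies the monopolist. If $r>0$ and $n\ge2$, then for a generic bequest she must discount at the rate $r$, and after normalization her value is either the value of a firm or its negative. Thus a second resource removes the indeterminacy found in \cite{RZ}. The Competition Index introduced there also acquires a threshold meaning: with isoelastic markets, $H_{pp}$ is definite exactly when the indexes of all the markets lie on the same side of one.

Several of our tools come from the theory of conservation laws. We reduce the question to finding a map whose Jacobian has prescribed eigenvectors. This problem, and the related one of counting entropies, were studied by Jenssen and Kogan \cite{JK1,JK2}; equations \eqref{E1}--\eqref{E2} below are their $\lambda$--system. Its solvability in dimension two is classical, and it is observed in \cite{BJK} that in higher dimension almost all frames admit only trivial solutions. That observation does not settle our problem. Here $H$ is fixed and only one scalar function, the bequest, may vary. The resulting frames are very special, and for a quadric all of them admit nontrivial solutions. When $H$ is a quadratic polynomial, these solutions reflect the known additional conservation law of Hamiltonian systems, see \cite[Section 4]{Ag}. To our knowledge, the classification above, the identification of the monopolist, and the exact criteria of Theorems \ref{th:two} and \ref{th:iso} are new.

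The paper proceeds as follows. Section \ref{S:game} describes the game and Section \ref{S:question} the question. Section \ref{S:canonical} constructs the canonical monopoly. Section \ref{S:class} states the classification. Section \ref{S:app} treats the pricing and Cobb--Douglas models of \cite{RZ} with several resources, and Section \ref{S:concl} concludes. Appendix \ref{A} contains the reduction on which the proofs rest. Appendixes \ref{B} and \ref{C} prove the existence and the rigidity results.

We stress the scope of the analysis. The horizon is finite, and equilibria are smooth, interior and symmetric. Except for Theorem \ref{th:def}, the monopolies that we construct are local. The impossibility results exclude local monopolies, and therefore global ones.

\section{The game with several resources and its Hamilton--Jacobi--Bellman equation}\label{S:game}

There are $N\ge2$ identical firms and $n$ resources.\footnote{Variables used as subscripts denote derivatives. Gradients are columns, $h_z=(\partial h_i/\partial z_j)$ for a vector function $h$, and $\top$ is transposition. Smooth means $\mathcal C^\infty$.} Stocks lie in an open convex set $X\subseteq\R^n$. Firm $i$ chooses a vector of extraction rates $u^i$ in an open convex set $U\subseteq\R^n$. In the subgame $(t,x)$ the stocks follow
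\[
\dot y=-\sum_{j=1}^N u^j,\qquad y(t)=x,
\]
and firm $i$ receives
\[
\int_t^T e^{-r(s-t)}L(u^i,u_{-i})\,ds+e^{-r(T-t)}B(y(T)),
\]
where $T<\infty$, $r\ge0$, and $L$ is invariant under permutations of the rivals. A profile of feedback rules is a MPNE if no firm gains from a unilateral deviation in any subgame. For $n=1$ this is the symmetric game of \cite[Section 5.1]{RZ}.

Let $\Gamma(u)=L_{u^i}(u,\ldots,u)$ be the vector of own marginal payoffs at a symmetric profile. Two assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] $L$ is real analytic and $\Gamma$ is a diffeomorphism of $U$ onto an open set $P$, with inverse $\upsilon$. For each $u\in U$, the function $v\mapsto L(v,u,\ldots,u)-v\cdot\Gamma(u)$ attains its maximum at $v=u$.
\item[(A2)] The \emph{equilibrium Hamiltonian}
\[
H(p)=L(\upsilon(p),\ldots,\upsilon(p))-N\,p\cdot\upsilon(p)
\]
has nonsingular Hessian $A(p)=H_{pp}(p)$ at every $p\in P$.
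\end{enumerate}
The last part of (A1) holds if $L$ is concave in own extraction. For $n=1$, (A2) is the condition $f'\neq0$ used in \cite{RZ}. Since $P$ is connected, the signature of $A$ is constant. We call the oligopoly \emph{definite} if $A$ is positive or negative definite, and \emph{indefinite} otherwise.

The admissible bequest functions form the set
\[
\cB=\{B\in\mathcal C^\infty(X): B_{xx}\text{ is negative definite on $X$ and } B_x(X)\subseteq P\},
\]
with the topology of uniform convergence of each derivative on compact sets. It is a nonempty $G_\delta$ subset of a Fr\'echet space.\footnote{It contains $\bar p\cdot x-\epsilon\sqrt{1+|x|^2}$ for $\bar p\in P$ and small $\epsilon>0$.} Hence every residual subset, that is, every subset containing a countable intersection of open dense sets, is dense. ``Generic'' refers to a residual subset.

If the smooth feedback $\phi$ is a symmetric MPNE, the common value function $V$ satisfies the Hamilton--Jacobi--Bellman (HJB) equation, with first order condition $\Gamma(\phi)=V_x$. Therefore
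\begin{equation}\label{HJB}
V_t+H(V_x)=rV,\qquad V(T,\cdot)=B,\qquad \phi=\upsilon(V_x).
\end{equation}
For $B\in\cB$ and $x_0\in X$, problem \eqref{HJB} has a unique smooth solution near $(T,x_0)$, see \cite[Section 3.2]{Evans}. It satisfies $V_x(t,z(t))=p(t)$ along the characteristics
\begin{equation}\label{char}
\dot z=H_p(p),\qquad \dot p=rp,\qquad p(T)=B_x(z(T)).
\end{equation}
We write $p_0=B_x(x_0)$ and $u_0=\upsilon(p_0)$.

If extraction is confined to a compact neighborhood of $u_0$, every path that starts close enough to $(T,x_0)$ remains in the domain of this solution. By (A1) and the usual verification argument, $\phi$ is then a MPNE of those subgames. Moreover, every smooth symmetric MPNE of the whole game agrees with $\phi$ near $(T,x_0)$. We may thus speak of \emph{the} MPNE near $x_0$.

\section{Question addressed and equivalent monopolies}\label{S:question}

A \emph{monopoly} $\mathrm{OC}=(\ell,\rho,f,b)$ is the problem
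\[
\max_u\ \int_t^Te^{-\rho(s-t)}\ell(u)\,ds+e^{-\rho(T-t)}b(z(T)),\qquad \dot z=f(u),\quad z(t)=x\in\R^n,
\]
where $\rho\ge0$ and $\ell$, $f$, $b$ are of class $\mathcal C^2$. As in the oligopoly results of \cite{RZ}, the monopoly has the structure of the game: $\ell$ and $f$ depend only on extraction.\footnote{Some restriction is needed, since $\ell=-|u-\phi(t,x)|^2$ rationalizes any rule. Letting the monopolist choose the whole profile $(u^1,\ldots,u^N)$ changes nothing about existence. Such a problem can be restricted to symmetric profiles. Conversely, one can use $f(\bar u)$ and $\ell(\bar u)-\sum_i|u^i-\bar u|^2$, with $\bar u$ the average.} For local statements the data need only be defined near $u_0$ and $x_0$.

Let $W(t,x)$ be the payoff that the monopolist obtains by following $\phi$. Near $(T,x_0)$ it is the unique $\mathcal C^2$ solution of
\begin{equation}\label{W}
W_t+\ell(\phi)+f(\phi)\cdot W_x=\rho W,\qquad W(T,\cdot)=b.
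\end{equation}

\begin{definition}\label{def:rat}
The monopoly rationalizes the MPNE near $x_0$ if there is a compact neighborhood $K$ of $u_0$ such that, for all $(t,x)$ near $(T,x_0)$ with $t\le T$, $\phi(t,x)$ is the only maximizer on $K$ of
\[
u\mapsto \ell(u)+f(u)\cdot W_x(t,x).
\]
\end{definition}

By dynamic programming, $\phi$ maximizes this expression if and only if it is an optimal feedback in those subgames, for controls in $K$. Uniqueness of the maximizer excludes indifferent monopolists, such as $\ell=b=0$. A monopolist who chooses $\phi$ in this way from all of $U$, in every subgame, rationalizes it near every $x_0$.

Our question is the following.

\emph{For which symmetric oligopolies with $n$ resources can the MPNE be rationalized by a monopoly, and to what extent does the MPNE determine that monopoly?}

\section{Construction of the canonical monopoly}\label{S:canonical}

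The characteristics \eqref{char} suggest the dynamics and payoff
\[
f_0(u)=H_p(\Gamma(u)),\qquad \ell_0(u)=H(\Gamma(u))-\Gamma(u)\cdot f_0(u).
\]
Differentiating the definition of $H$ gives
\begin{equation}\label{f0}
f_0(u)=-Nu+(N-1)\big(e_1(u)-e_{-1}(u)\big),
\end{equation}
where $e_1=-\Gamma_u^{-\top}L_{u^i}$ and $e_{-1}=-\Gamma_u^{-\top}L_{u^j}$, $j\ne i$, are evaluated at $(u,\ldots,u)$. For $n=1$ these are the fictitious dynamics of \cite[Theorem 1]{RZ}.

\begin{definition}
A monopoly is canonical if, up to additive constants in $\ell$ and $b$,
\begin{equation}\label{can}
\rho=r,\qquad f=f_0,\qquad \ell=c\,\ell_0-d\cdot f_0,\qquad b(x)=c\,B(x)+d\cdot x,
\end{equation}
for a number $c\ne0$ and a vector $d\in\R^n$, with $d=0$ if $r>0$.
\end{definition}

When $r=0$, the vector $d$ adds $d\cdot x$ to the payoff of every control, so it is a normalization, as is $|c|$. Only the sign of $c$ matters. The next result is the classical duality between a convex Hamiltonian and its Lagrangian, see \cite[Section 3.3]{Evans}, applied to \eqref{HJB}.

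\begin{theorem}\label{th:def}
Let $cA$ be positive definite, with $c=\pm1$. For every $B\in\cB$, the monopoly $(c\ell_0,r,f_0,cB)$ rationalizes the MPNE near every $x_0$, and its value is $cV$.

If moreover $P$ is convex and \eqref{HJB} has a smooth solution on $[0,T]\times X$, then $\phi$ is optimal among all controls in $U$ that keep the state in $X$, in every subgame in which $\phi$ itself keeps the monopolist's state in $X$.
\end{theorem}

\begin{proof}
On any convex subset of $P$ the function $cH$ is strictly convex. For $p,p'$ in such a set,
\[
c\ell_0(\upsilon(p'))+f_0(\upsilon(p'))\cdot cp=c\big(H(p')+H_p(p')\cdot(p-p')\big)\le cH(p),
\]
with equality only if $p'=p$. Take $p=V_x$. By \eqref{HJB}, $cV$ solves the HJB equation of the monopolist, and $\phi$ is the only maximizer in it. The first claim follows by taking for $K$ the image under $\upsilon$ of a small closed ball around $p_0$. The second follows by using all of $P$ in the verification argument.
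\end{proof}

\begin{remark}\rm
The Competition Index of \cite{RZ} is $\CI=1+f_0(u)/(Nu)$. Its marginal version for several resources is the matrix $\mathrm{MCI}=I+(f_0)_u/N$. Suppose that $\Gamma_u+\Gamma_u^\top$ is negative definite. The matrix $Y=N(I-\mathrm{MCI})=-A\Gamma_u$ then makes $A^{-1}Y+Y^\top A^{-1}$ positive definite. By the inertia theorem \cite{OS}, this implies that $Y$ and $A^{-1}$ have the same number of eigenvalues in each of the open left and right half planes. So the oligopoly is definite if and only if the real parts of the eigenvalues of $\mathrm{MCI}$ are all below one or all above one.
\end{remark}

\section{Classification of symmetric oligopolies}\label{S:class}

We say that $H$ is a \emph{quadric} if there are polynomials $m_j(p)$ of degree at most $j$, not all zero, such that
\begin{equation}\label{quadric}
\tfrac12m_0H^2+m_1H+m_2=0\quad\text{on }P.
\end{equation}
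This is the case, for instance, when $L$ is quadratic.

\begin{definition}
The oligopoly is flexible if $n=1$, or if $r=0$ and $n=2$, or if $r=0$ and $H$ is a quadric. Otherwise it is rigid.
\end{definition}

In particular, every oligopoly with discounting and at least two resources is rigid.

\begin{theorem}\label{th:main}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{enumerate}
\item[(i)] If the oligopoly is flexible, then for every $B\in\cB$ and every $x_0\in X$ some monopoly rationalizes the MPNE near $x_0$.
\item[(ii)] If the oligopoly is rigid, there is a residual set $\mathcal R\subseteq\cB$ with the following property. For $B\in\mathcal R$ and any $x_0\in X$, every monopoly that rationalizes the MPNE near $x_0$ coincides, near $u_0$ and $x_0$, with a canonical monopoly for which $cA$ is positive definite. If $x_0$ is fixed in advance, the same holds for all $B$ in an open and dense subset of $\cB$.
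\end{enumerate}
\end{theorem}

Part (i) is proved in Appendix \ref{B} and part (ii) in Appendix \ref{C}. Together with Theorem \ref{th:def}, they give the table in the Introduction.

\begin{corollary}
Under {\rm(A1)} and {\rm(A2)}, the MPNE can be rationalized near every $x_0$, for every $B\in\cB$, if and only if the oligopoly is definite or flexible. If it is indefinite and rigid, then for a generic $B$ there is no point near which the MPNE can be rationalized.
\end{corollary}

The reason for rigidity is simple to describe. The shadow prices of the monopolist must be a fixed function $\gamma$ of those of the firms. With one resource, $\gamma(V_x)$ is a derivative whatever $\gamma$ is. With several, $\gamma(V_x)$ has to be a gradient at every date, which severely restricts $\gamma$.

For two resources we can also describe the exceptional bequests. Let $\psi$ be the concave conjugate of $B$, defined on $B_x(X)$ by $\psi(B_x(x))=x\cdot B_x(x)-B(x)$. Thus $\psi_p$ is the inverse of $B_x$. Put
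\begin{equation}\label{SG}
S=\psi_{pp}=B_{xx}^{-1},\qquad \dot S=\sum_kp_kS_{p_k},\qquad G=A-r(S+\dot S).
\end{equation}
Appendix \ref{A} shows that $G$ is the time derivative of $V_{xx}^{-1}$ at $T$, for fixed shadow prices. We call $B$ \emph{nonstationary at $x_0$} if $\det G\ne0$ on a dense subset of a neighborhood of $p_0$. This is automatic when $r=0$.

Since $S$ is negative definite, at each $p$ there is a \emph{principal basis} $\xi_1,\ldots,\xi_n$, that is, one with
\begin{equation}\label{principal}
\xi_i^\top S\xi_j=-\delta_{ij},\qquad \xi_i^\top A\xi_j=a_i\delta_{ij}.
\end{equation}
The $\xi_i$ are eigenvectors of $-S^{-1}A$, with eigenvalues $a_i\neq0$. If $n=2$ and $A$ is indefinite, we order them so that $a_1>0>a_2$. The two \emph{principal lines} $\R\xi_i$ then depend smoothly on $p$.

\begin{theorem}\label{th:two}
Let $n=2$, $r>0$, and let the oligopoly be indefinite. Suppose that $B\in\cB$ is nonstationary at $x_0$ and that the vector $p_0$ belongs to neither principal line at $p_0$. Then the MPNE can be rationalized near $x_0$ if and only if, near $p_0$, the principal lines are constant along rays from the origin. In that case any $\rho>0$ can be used.
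\end{theorem}

The proof is in Appendix \ref{B}. The condition on rays holds, for example, if $H$ and $B$ are homogeneous functions.

\begin{remark}\rm
Linear--quadratic games do not reveal the obstruction, in any dimension. If $L$ and $B$ are both quadratic, then $A$ and $S$ are constant, and Lemma \ref{lem:suff} below applies with $\gamma(p)=-A^{-1}Sp$ and $\rho=r$.
\end{remark}

\section{Applications}\label{S:app}

Suppose that each resource has its own market, so that $L=\sum_kL_k$, where $L_k$ depends only on the extraction rates of resource $k$. The markets interact only through the bequest. Let $U=(0,\infty)^n$. We call the markets \emph{isoelastic} if the components of $\Gamma$ and $f_0$ are
\[
\Gamma_k(u)=c_ku_k^{-q_k},\qquad f_{0,k}(u)=-N(1-\CI_k)\,u_k,
\]
with constants $c_k>0$, $q_k>0$ and $\CI_k\ne1$. The number $\CI_k$ is the Competition Index of market $k$. Then $P=(0,\infty)^n$, and $A$ is diagonal, with entries
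\begin{equation}\label{Ak}
A_k(p)=\frac{N(1-\CI_k)}{q_k}\,c_k^{1/q_k}\,p_k^{-1-1/q_k}.
\end{equation}
By Theorem \ref{th:def}, each market taken alone is a monopoly, and so is the whole industry if all the indexes lie on the same side of one. The next result covers the remaining case, and replaces genericity by an exact criterion.

\begin{theorem}\label{th:iso}
Consider isoelastic markets with pairwise distinct $q_k$, and let $r>0$. Let $B\in\cB$ be nonstationary at $x_0$; this holds whenever $B$ is quadratic. The MPNE can be rationalized near $x_0$ if and only if
\[
B_{x_kx_l}=0\ \text{ near }x_0\qquad\text{whenever }\ \CI_k<1<\CI_l.
\]
\end{theorem}

\begin{proof}
Suppose that a monopoly exists, and let $M$ be the matrix of Lemma \ref{lem:nec} in Appendix \ref{A}. By \eqref{ray} and \eqref{Ak},
\[
\lambda^{-1/q_k}A_kM_{kl}=\lambda^{-1/q_l}A_lM_{lk}
\]
for all $\lambda$ near $1$. The exponents differ when $k\neq l$, so $M$ is diagonal. By the same lemma, $M_{kk}$ is nonzero and has the sign of $1-\CI_k$ on a dense set. Symmetry of $SM$ is equivalent to symmetry of $MB_{xx}$, that is, to $(M_{kk}-M_{ll})B_{x_kx_l}=0$. Necessity follows by continuity.

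Conversely, let $M$ be the constant diagonal matrix of the signs of $1-\CI_k$. Under the stated condition it commutes with $B_{xx}$, hence with $S$. Lemma \ref{lem:suff} applies with $\gamma(p)=Mp$ and $\rho=r$.

Finally, if $B$ is quadratic, then $S$ is constant and $G=A-rS$. The function $\det(A-rS)$ is analytic on $P$ and tends to $\det(-rS)\ne0$ as all $p_k\to\infty$. It is therefore nonzero on a dense set.
\end{proof}

In the two examples below we take $n=2$, $r>0$, $X=(0,1)^2$ and
\begin{equation}\label{Bex}
B(x)=2(x_1+x_2)-\tfrac12\left(x_1^2+2\tau x_1x_2+x_2^2\right),\qquad |\tau|<1.
\end{equation}

\subsection{Cournot markets}
Let resource $k$ be extracted at no cost and sold at the price $Q_k^{-q_k}$, where $Q_k=\sum_ju^j_k$. Thus $L_k=u^i_kQ_k^{-q_k}$. Assume $0<q_k<N$ and $q_k\notin\{1,N-1\}$. Omitting the index $k$, marginal revenue and its derivative with respect to $u^i$ are
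\[
Q^{-q-1}(Q-qu^i)\qquad\text{and}\qquad qQ^{-q-2}\big((q+1)u^i-2Q\big).
\]
Since $Q>u^i$, marginal revenue is strictly decreasing wherever it is positive. This gives the maximum condition in (A1). Further, $\Gamma=N^{-q}(1-q/N)u^{-q}$, $e_1=u/q$ and $e_{-1}=-u/(N-q)$. By \eqref{f0},
\[
\CI_k=\frac{N-1}{q_k(N-q_k)},\qquad 1-\CI_k=\frac{(q_k-1)(N-1-q_k)}{q_k(N-q_k)}.
\]

Take $q_1=1/2$, $q_2=3/2$ and the bequest \eqref{Bex}. For $N=2$ both indexes equal $4/3$, so the duopoly is a monopoly for every $\tau$. For every $N\ge3$ we have $\CI_2<1<\CI_1$. If $\tau\ne0$, however small, the MPNE then cannot be rationalized near any point.

\subsection{Cobb--Douglas preferences}
Let
\[
L_k=(1-\alpha_k)^{-1}(u^i_k)^{1-\alpha_k}\prod_{j\ne i}(u^j_k)^{1-\beta_k},
\]
with $0<\alpha_k\ne1$ and $q_k=\alpha_k-(N-1)(1-\beta_k)>0$. Then $\Gamma_k=u_k^{-q_k}$, and \eqref{f0} gives
\[
\CI_k=\frac{N-1}{Nq_k}\cdot\frac{\beta_k-\alpha_k}{1-\alpha_k}.
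\]
Without externalities, $\beta_k=1$, this is $(N-1)/(N\alpha_k)$.

Take $\beta_1=\beta_2=1$, $\alpha_1=0.6$, $\alpha_2=0.85$, and \eqref{Bex} with $\tau\neq0$. The first index exceeds one when $N\ge3$, and the second when $N\ge7$. Hence two firms behave as a monopolist with value $V$. Three to six firms do not behave as any monopolist. Seven or more behave as a monopolist with value $-V$. The property of being a monopoly is not monotone in the number of firms.

\section{Conclusion}\label{S:concl}

Symmetry of the firms does not by itself make a dynamic oligopoly equivalent to a single decision maker. With discounting, several resources and a generic bequest, a monopoly of the same structure exists only when the equilibrium Hamiltonian curves the same way in every direction. In that case the equilibrium reveals the monopolist's dynamics, discount rate and objective, locally and up to normalization. Without discounting, two resources and quadric Hamiltonians leave enough freedom to build a local monopoly for every bequest. We have not determined when those local monopolies extend to the whole game.

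\appendix

\section{Technical results}\label{A}

\subsection{The shadow prices of the monopolist}
For a $\mathcal C^1$ map $\gamma$ from an open subset of $B_x(X)$ to $\R^n$, write $M=\gamma_p$, and consider the conditions
\begin{gather}
SM\text{ and }AM\text{ are symmetric},\label{sym}\\
rMp=\rho\gamma.\label{euler}
\end{gather}
We record two consequences. By \eqref{sym}, $M^\top=SMS^{-1}$ and $M^\top A=AM$, so $M$ commutes with $S^{-1}A$. If the $a_i$ in \eqref{principal} are distinct, it follows that
\begin{equation}\label{diag}
M\xi_i=\mu_i\xi_i,\qquad i=1,\ldots,n.
\end{equation}
Conversely, \eqref{diag} implies \eqref{sym}, and then $AM$ is positive definite exactly when all $a_i\mu_i>0$.

If $r>0$, integrating \eqref{euler} along rays gives $\gamma(\lambda p)=\lambda^{\rho/r}\gamma(p)$ for $\lambda$ near $1$. Hence $M(\lambda p)=\lambda^{\rho/r-1}M(p)$, and by \eqref{sym},
\begin{equation}\label{ray}
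S(\lambda p)M(p)\text{ and }A(\lambda p)M(p)\text{ are symmetric for $\lambda$ near }1.
\end{equation}

\begin{lemma}\label{lem:nec}
Let $B\in\cB$ be nonstationary at $x_0$, and let $(\ell,\rho,f,b)$ rationalize the MPNE near $x_0$. Put $\gamma=b_x\circ\psi_p$. Then, near $p_0$, conditions \eqref{sym} and \eqref{euler} hold, $AM$ is positive semidefinite, $M$ is invertible on a dense open set, and
\begin{equation}\label{fl}
f\circ\upsilon=H_p,\qquad (\ell\circ\upsilon)_p=-A\gamma.
\end{equation}
\end{lemma}

\begin{proof}
We work near $(T,x_0)$. Since the maximizer in Definition \ref{def:rat} is unique, two points with the same $W_x$ have the same $\phi$, and hence the same $V_x$. At $t=T$ this shows that $b_x$ is injective near $x_0$. By invariance of domain, $b_x$ and $\gamma$ are open maps. By Sard's theorem, $\det M$ cannot vanish on an open set.

Because $b_x$ is open, for $(t,x)$ close enough to $(T,x_0)$ we have $W_x(t,x)=b_x(x')$ for some $x'$ near $x_0$. Then $V_x(t,x)=B_x(x')$, and therefore
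\begin{equation}\label{Wgamma}
W_x=\gamma(V_x).
\end{equation}
In particular $b_{xx}=MS^{-1}$ is symmetric, and so is $SM$.

As $V_{xx}$ is invertible near $(T,x_0)$, we can use $t$ and $p=V_x$ as coordinates. Let $\Psi(t,p)=p\cdot x-V$ and $\Sigma=\Psi_{pp}=V_{xx}^{-1}$. By \eqref{HJB},
\[
\Psi_t=H-r(p\cdot\Psi_p-\Psi),\qquad \Psi(T,\cdot)=\psi.
\]
Differentiating twice in $p$ yields $\Sigma_t(T,p)=G(p)$.

Let $F=f\circ\upsilon$. Differentiate \eqref{W} in $x$ and use the first order condition of the monopolist, to get $W_{xt}+W_{xx}F=\rho W_x$. From \eqref{HJB}, $V_{xt}=rp-V_{xx}H_p$. Substituting \eqref{Wgamma},
\[
M(p)\Big(rp+\Sigma(t,p)^{-1}\big(F(p)-H_p(p)\big)\Big)=\rho\gamma(p).
\]
Only $\Sigma$ depends on $t$. The derivative in $t$ at $T$ gives $MS^{-1}GS^{-1}(F-H_p)=0$. Both $M$ and $G$ are invertible on dense open sets, so $F=H_p$. The displayed equation now reduces to \eqref{euler}.

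The first order condition of the monopolist becomes $(\ell\circ\upsilon)_p+A\gamma=0$, which completes \eqref{fl}. Thus the Jacobian of $A\gamma$, which is $AM+\sum_k\gamma_kA_{p_k}$, is symmetric. Hence $AM$ is symmetric.

Finally, $\upsilon(p)$ is optimal at the shadow prices $\gamma(p)$, and $\upsilon(p')$ at $\gamma(p')$. Adding the two inequalities gives
\[
\big(\gamma(p)-\gamma(p')\big)\cdot\big(H_p(p)-H_p(p')\big)\ge0.
\]
Letting $p'\to p$ along a direction $\xi$, we obtain $\xi^\top AM\xi\ge0$.
\end{proof}

\begin{lemma}\label{lem:suff}
Let $B\in\cB$. Suppose that a smooth map $\gamma$ and a number $\rho\ge0$ satisfy \eqref{sym} and \eqref{euler} near $p_0$, and that $AM$ is positive definite at $p_0$. Then a monopoly with discount rate $\rho$ rationalizes the MPNE near $x_0$.
\end{lemma}

\begin{proof}
The map $\gamma$ is a local diffeomorphism. The Jacobian of $H_p\circ\gamma^{-1}$ is $AM^{-1}=M^{-\top}(AM)M^{-1}$, which is symmetric and positive definite. Hence $H_p\circ\gamma^{-1}=h_\zeta$ for a strictly convex function $h(\zeta)$ on a ball around $\gamma(p_0)$. Define
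\[
f(\upsilon(p))=H_p(p),\qquad \ell(\upsilon(p))=h(\gamma(p))-\gamma(p)\cdot H_p(p).
\]
As in the proof of Theorem \ref{th:def}, for $u$ near $u_0$ and $p$ near $p_0$,
\begin{equation}\label{ineq}
\ell(u)+f(u)\cdot\gamma(p)\le h(\gamma(p)),\quad\text{with equality exactly at }u=\upsilon(p).
\end{equation}
The Jacobian $MS^{-1}$ of $\gamma\circ B_x$ is symmetric, so $\gamma\circ B_x=b_x$ for some function $b$ near $x_0$.

Let $W$ be the local smooth solution of $W_t+h(W_x)=\rho W$, $W(T,\cdot)=b$. If $(z,p)$ solves \eqref{char} and $\zeta=\gamma(p)$, then \eqref{euler} gives
\[
\dot z=h_\zeta(\zeta),\qquad \dot\zeta=rMp=\rho\zeta,\qquad \zeta(T)=b_x(z(T)).
\]
These are the characteristic equations of $W$. Hence $W_x=\gamma(V_x)$ near $(T,x_0)$. By \eqref{ineq}, $W$ solves \eqref{W} and Definition \ref{def:rat} is satisfied.
\end{proof}

\subsection{Quadrics}
In this subsection $n\ge2$, and indexes on $H$ and $w$ denote derivatives in $p$. A symmetric trilinear form $C$ is \emph{divisible by $A$} if
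\[
C_{ijk}=\theta_iA_{jk}+\theta_jA_{ik}+\theta_kA_{ij}
\]
for some linear form $\theta$. The next lemma is a version of the Maschke--Pick--Berwald theorem of affine geometry, see \cite{NS}. We prove it in the form that we need.

\begin{lemma}\label{lem:quadric}
If $H$ is a quadric, there are a nowhere vanishing function $w$ and a constant $m_0$ such that $w_{pp}=m_0A$ and
\begin{equation}\label{w}
wH_{ijk}+w_iA_{jk}+w_jA_{ik}+w_kA_{ij}=0.
\end{equation}
If $H$ is not a quadric, the points at which $H_{ppp}$ is not divisible by $A$ are dense in $P$.
\end{lemma}

\begin{proof}
Given \eqref{quadric}, put $w=m_0H+m_1$. Three differentiations of \eqref{quadric} give \eqref{w}. The function $w$ is not identically zero, since otherwise $m_0A=0$ and all the $m_j$ would vanish. Contracting \eqref{w} with $A^{-1}$ in $j,k$ gives
\[
w\,(\log|\det A|)_{p_i}+(n+2)w_i=0.
\]
So $w|\det A|^{1/(n+2)}$ is constant, and $w$ never vanishes.

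Now suppose that $H_{ppp}$ is divisible by $A$ on a ball. The same contraction shows that $(n+2)\theta$ is the gradient of $\log|\det A|$. Thus \eqref{w} holds there with $w=|\det A|^{-1/(n+2)}$. Differentiate \eqref{w} in $p_l$, and subtract the identity obtained by exchanging $k$ and $l$:
\[
w_{il}A_{jk}+w_{jl}A_{ik}=w_{ik}A_{jl}+w_{jk}A_{il}.
\]
Contraction with $A^{-1}$ in $j,k$ gives $w_{pp}=m_0A$ for a function $m_0$. Symmetry of third derivatives gives $(m_0)_{p_k}A_{ij}=(m_0)_{p_j}A_{ik}$. Contracting in $i,j$ and using $n\ge2$, we see that $m_0$ is constant. So $w=m_0H+m_1$ with $m_1$ affine, and \eqref{w} says that all third derivatives of $\frac12m_0H^2+m_1H$ vanish. Hence \eqref{quadric} holds on the ball, and on $P$ by analyticity.
\end{proof}

\begin{lemma}\label{lem:frame}
Let $n\ge3$, let $A$ be a nonsingular symmetric matrix, and let $C$ be a symmetric trilinear form not divisible by $A$. Arbitrarily close to any $A$--orthogonal basis there is another one with $C(\xi_i,\xi_j,\xi_k)\ne0$ for some distinct $i,j,k$.
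\end{lemma}

\begin{proof}
Suppose that these components vanish for all $A$--orthogonal bases in a neighborhood of the given one. Write $C_{ijk}=C(\xi_i,\xi_j,\xi_k)$ and $a_i=\xi_i^\top A\xi_i\ne0$. The substitution
\[
(\xi_i,\xi_j)\longmapsto(\xi_i+s\xi_j/a_j,\ \xi_j-s\xi_i/a_i)
\]
preserves $A$--orthogonality, and changes $a_i$ and $a_j$ by $O(s^2)$. Differentiating $C_{ijk}=0$ at $s=0$ gives
\[
C_{jjk}/a_j=C_{iik}/a_i\qquad(i,j,k\text{ distinct}).
\]
Call this common value $\theta_k$. The identity holds for every basis in the neighborhood, so we may differentiate it along the same substitution applied to $(\xi_j,\xi_k)$. The result is
\[
2C_{jkk}/a_k-C_{jjj}/a_j=-C_{iij}/a_i,
\]
that is, $C_{jjj}=3a_j\theta_j$. Together with $C_{iik}=a_i\theta_k$ and $C_{ijk}=0$, this says that $C$ is divisible by $A$, a contradiction.
\end{proof}

\section{Existence of noncanonical monopolies}\label{B}

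\begin{proof}[Proof of Theorem \ref{th:main}{\rm(i)}]
Theorem \ref{th:def} covers definite oligopolies, including all those with $n=1$. We may therefore assume that $r=0$ and that $A$ is indefinite. Take $\rho=0$, so that \eqref{euler} holds trivially. By Lemma \ref{lem:suff}, it suffices to find a smooth $\gamma$ satisfying \eqref{sym} with $AM$ positive definite at $p_0$.

\emph{Two resources.} Using first integrals of the two fields of principal lines, choose coordinates $(s_1,s_2)$ centered at $p_0$ such that $p_{s_i}$ spans $\R\xi_i$. Write $p_{s_1s_2}=k_1p_{s_1}+k_2p_{s_2}$. The linear Goursat problem
\[
(\mu_1)_{s_2}=k_1(\mu_2-\mu_1),\quad (\mu_2)_{s_1}=k_2(\mu_1-\mu_2),\quad \mu_1(s_1,0)=1,\quad \mu_2(0,s_2)=-1
\]
has a smooth solution near the origin, by successive approximations. Its two equations say that $(\mu_1p_{s_1})_{s_2}=(\mu_2p_{s_2})_{s_1}$. So there is a map $\gamma$ with $\gamma_{s_i}=\mu_ip_{s_i}$, which is \eqref{diag}. Since $a_1>0>a_2$, both products $a_i\mu_i$ are positive at $p_0$.

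\emph{Quadrics.} Take $w$ and $m_0$ from Lemma \ref{lem:quadric}. Changing both signs if necessary, assume $w<0$. Define
\[
\chi(p)=\frac{\psi(p)-\psi(p_0)-\psi_p(p_0)\cdot(p-p_0)}{w(p)},\qquad \gamma=A^{-1}\chi_p.
\]
Differentiating $A\gamma=\chi_p$ and using \eqref{w},
\[
wAM=w\chi_{pp}+w_p\chi_p^\top+\chi_pw_p^\top+(w_p\cdot\gamma)A.
\]
The first three terms add up to $(w\chi)_{pp}-\chi w_{pp}=S-m_0\chi A$. Hence, with $\nu=w_p\cdot\gamma-m_0\chi$,
\[
wAM=S+\nu A,\qquad wSM=SA^{-1}S+\nu S.
\]
Both matrices are symmetric. At $p_0$ we have $\chi=0$ and $\gamma=0$, so $AM=S/w$ is positive definite.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:two}]
Suppose that a monopoly exists. By Lemma \ref{lem:nec} and \eqref{diag}, $\mu_1>0>\mu_2$ on a dense open set near $p_0$. On that set the principal lines are the eigenspaces of $M$. Since $M(\lambda p)$ is a positive multiple of $M(p)$, their derivative along rays vanishes there. By smoothness it vanishes everywhere near $p_0$.

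Conversely, fix $\rho>0$ and put $\kappa=\rho/r$. Span the principal lines by smooth vectors $v_1,v_2$ that are constant along rays, and let the rows $v^1,v^2$ be the dual basis. By hypothesis, $v^ip\ne0$ near $p_0$. For $\zeta\in\R^2$ define
\[
\mathcal M(p,\zeta)=\kappa\sum_{i=1}^2\frac{v^i\zeta}{v^ip}\,v_iv^i.
\]
This matrix is linear in $\zeta$, is homogeneous of degree $-1$ in $p$, and satisfies $\mathcal M(p,\zeta)p=\kappa\zeta$. Choose a fixed vector $v$ independent of $p_0$, and solve the linear equation
\[
\zeta'(s)=\mathcal M(p_0+sv,\zeta(s))\,v,\qquad \zeta(0)=(v^1p_0)v_1-(v^2p_0)v_2.
\]
Set $\gamma(\lambda(p_0+sv))=\lambda^\kappa\zeta(s)$. Then $M$ and $\mathcal M(p,\gamma)$ agree on $v$ and on $p$, so they are equal. This gives \eqref{euler} and \eqref{diag}, with $\mu_1=\kappa$ and $\mu_2=-\kappa$ at $p_0$. Lemma \ref{lem:suff} applies.
\end{proof}

\section{Rigid oligopolies}\label{C}

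The \emph{jet} of $\psi$ at $p$ is the list $(p,D^2\psi(p),\ldots,D^5\psi(p))$. Let $\mathcal J$ be the space of all such lists with $p\in P$ and $D^2\psi$ negative definite. It is an open subset of a finite dimensional space.

\begin{proposition}\label{prop:jets}
If the oligopoly is rigid, there is an open dense set $\mathcal O\subseteq\mathcal J$ with the following property. If the jet of $\psi$ at $p$ belongs to $\mathcal O$, then $\det G(p)\ne0$, and $M(p)$ is a multiple of the identity for every $\rho\ge0$ and every $\mathcal C^1$ solution $\gamma$ of \eqref{sym}--\eqref{euler} near $p$.
\end{proposition}

\begin{proof}
Any $A(p)$--orthogonal basis is principal for exactly one negative definite $S$, which depends continuously on the basis. Since $a_i\ne0$, a small rescaling of the vectors makes the $a_i$ distinct. When they are distinct, the $\xi_i$ and the $a_i$ are locally smooth functions of $(p,S)$, and \eqref{diag} holds.

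\emph{Case 1: $r>0$ and $n\ge2$.} Let $\mathcal O$ be the set of jets at which the $a_i$ are distinct, $\det G\neq0$, and $\xi_i^\top\dot S\xi_j\ne0$ for all $i\ne j$. This set is open. To see that it is dense, first arrange that $p\ne0$ and that the $a_i$ are distinct. The linear map $D^3\psi\mapsto\dot S=D^3\psi(p,\cdot,\cdot)$ is then onto the symmetric matrices. So each remaining condition asks that a nonzero polynomial in $D^3\psi$ does not vanish.

Differentiating \eqref{ray} at $\lambda=1$ shows that $\dot SM$ is symmetric. Thus $(\mu_i-\mu_j)\,\xi_i^\top\dot S\xi_j=0$, and on $\mathcal O$ all the $\mu_i$ coincide.

\emph{Case 2: $r=0$, $n\ge3$, and $H$ is not a quadric.} Here $G=A$ is nonsingular. We work where the $a_i$ are distinct. Let $\partial_i$ denote the derivative along the vector field $\xi_i$, and write
\[
\partial_i\xi_j=\sum_kg^k_{ij}\xi_k,\qquad\text{so that}\qquad \partial_i\partial_j-\partial_j\partial_i=\sum_k(g^k_{ij}-g^k_{ji})\partial_k.
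\]
Say that a quantity has \emph{order $m$} if it is a smooth function of $p,D^2\psi,\ldots,D^m\psi$. The $\xi_i$ and $a_i$ have order $2$, and the $g^k_{ij}$ have order $3$.

By \eqref{diag}, $\partial_j\gamma=\mu_j\xi_j$. Apply the commutator identity to $\gamma$ and take components in the principal basis.\footnote{The $\mu_i$ are only continuous, so their derivatives are taken in the sense of distributions. All the equations that follow are linear in the $\mu_i$ with smooth coefficients, which justifies the computations.} We obtain
\begin{align}
\partial_i\mu_j&=g^j_{ji}(\mu_i-\mu_j), && i\ne j,\label{E1}\\
(\mu_j-\mu_k)g^k_{ij}&=(\mu_i-\mu_k)g^k_{ji}, && i,j,k\text{ distinct}.\label{E2}
\end{align}
For distinct $i,j,k$, apply $\partial_i$ to $\xi_j^\top S\xi_k=0$ and to $\xi_j^\top A\xi_k=0$:
\[
D^3\psi(\xi_i,\xi_j,\xi_k)=g^k_{ij}+g^j_{ik},\qquad D^3H(\xi_i,\xi_j,\xi_k)=-a_kg^k_{ij}-a_jg^j_{ik}.
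\]
Solving this pair of equations,
\begin{equation}\label{g}
g^k_{ij}=\frac{(D^3H+a_jD^3\psi)(\xi_i,\xi_j,\xi_k)}{a_j-a_k}.
\end{equation}

For $l\ge3$ put $\eta_l=D^3H(\xi_1,\xi_2,\xi_l)$ and $\sigma_l=D^3\psi(\xi_1,\xi_2,\xi_l)$, and suppose that
\begin{equation}\label{open}
\eta_3\ne0,\qquad \eta_l+a_k\sigma_l\ne0\quad\text{for all }l\ge3\text{ and all }k.
\end{equation}
Let $\Delta=\mu_1-\mu_2$. Equation \eqref{E2} with $(i,j,k)=(1,l,2)$, together with \eqref{g}, gives
\[
\mu_l-\mu_2=R_l\Delta,\qquad R_l=\frac{(a_l-a_2)(\eta_l+a_1\sigma_l)}{(a_1-a_2)(\eta_l+a_l\sigma_l)}.
\]
By \eqref{open}, $R_l\neq0$, and also
\[
R_l-1=\frac{(a_l-a_1)(\eta_l+a_2\sigma_l)}{(a_1-a_2)(\eta_l+a_l\sigma_l)}\ne0.
\]
Every difference $\mu_i-\mu_j$ is thus $\Delta$ times a quantity of order $3$. It remains to force $\Delta=0$.

By \eqref{E1}, $\partial_i(\mu_j-\mu_k)$ is also $\Delta$ times a quantity of order $3$ whenever $i\notin\{j,k\}$. This applies to
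\[
\partial_l\Delta\quad(l\ge3),\qquad \partial_1(R_3\Delta)=\partial_1(\mu_3-\mu_2),\qquad \partial_2\big((R_3-1)\Delta\big)=\partial_2(\mu_3-\mu_1).
\]
Consequently $\partial_i\Delta=\omega_i\Delta$ for every $i$. Here $\omega_l$ has order $3$ for $l\ge3$, $\omega_2$ has order $4$, and
\[
\omega_1=-\partial_1\log|R_3|+(\text{a quantity of order }3).
\]
The commutator identity for $\partial_3$ and $\partial_1$, applied to $\Delta$, yields
\begin{equation}\label{Omega}
\Omega\,\Delta=0,\qquad\text{where}\quad \Omega=\partial_3\omega_1-\partial_1\omega_3-\sum_k(g^k_{31}-g^k_{13})\omega_k.
\end{equation}
The quantity $\Omega$ has order $5$. Fifth derivatives of $\psi$ enter it only through $-\partial_3\partial_1\log|R_3|$, when both derivatives fall on $D^3\psi$ in $\sigma_3$. Computing $\partial\log|R_3|/\partial\sigma_3$, we find
\begin{equation}\label{top}
\Omega=-\frac{\eta_3(a_1-a_3)}{(\eta_3+a_1\sigma_3)(\eta_3+a_3\sigma_3)}\,D^5\psi(\xi_1,\xi_1,\xi_2,\xi_3,\xi_3)+(\text{a quantity of order }4).
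\end{equation}

Let $\mathcal O$ be the set of jets at which the $a_i$ are distinct and, for some ordered principal basis, \eqref{open} holds and $\Omega\ne0$. This set is open. On it, \eqref{Omega} gives $\Delta=0$, so all the $\mu_i$ coincide.

To prove density, we modify a given jet in four arbitrarily small steps. First, by Lemma \ref{lem:quadric}, move $p$ to a point where $D^3H$ is not divisible by $A$. Second, by Lemma \ref{lem:frame}, change the principal basis, and $S$ with it, so that $\eta_3\ne0$ after relabeling; then rescale to make the $a_i$ distinct. Third, change the components $\sigma_l$ of $D^3\psi$ to obtain the rest of \eqref{open}, which is possible because $a_k\ne0$. Fourth, change $D^5\psi$ to obtain $\Omega\ne0$, which is possible because its coefficient in \eqref{top} is not zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}{\rm(ii)}]
For $x\in X$, let $\cB(x)$ be the set of $B\in\cB$ such that the jet of $\psi$ at $B_x(x)$ belongs to $\mathcal O$. Since $\psi_p$ and $B_x$ are inverse maps, this jet and the list $(DB(x),\ldots,D^5B(x))$ determine each other continuously. Hence $\cB(x)$ is open. Any small change of the list is achieved by adding to $B$ a small polynomial times a fixed cutoff function, and this keeps $B$ in $\cB$. Hence $\cB(x)$ is dense. Let $\mathcal R$ be the intersection of the sets $\cB(x)$ over a countable dense subset of $X$.

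Let $B\in\mathcal R$, or let $B\in\cB(x_0)$. In either case the jet of $\psi$ lies in $\mathcal O$ on a dense subset of a neighborhood of $p_0$. In particular, $B$ is nonstationary at $x_0$. Suppose that a monopoly rationalizes the MPNE near $x_0$, and let $\gamma$ be given by Lemma \ref{lem:nec}. By Proposition \ref{prop:jets} and continuity, $M$ is a multiple of the identity at every point of a box around $p_0$.

Each component $\gamma_k$ then depends only on $p_k$, and $\gamma_k'(p_k)=\gamma_l'(p_l)$ for all $k,l$. As $n\ge2$, this common derivative is a constant $c$, so $\gamma(p)=cp+d$. By Lemma \ref{lem:nec}, $c\ne0$ and $cA$ is positive semidefinite. By (A2), $cA$ is positive definite.

Equation \eqref{euler} reads $rcp=\rho(cp+d)$ on an open set. Thus $\rho=r$ and $rd=0$. Finally, $b_x=cB_x+d$, and \eqref{fl} gives $f=f_0$ and $(\ell\circ\upsilon)_p=-A(cp+d)$. Since $(\ell_0\circ\upsilon)_p=-Ap$, we obtain \eqref{can} up to additive constants.
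\end{proof}

\end{document}
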